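# Local Isotropic Clustering Flows without Spurious Clusters Are Monotone in the Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-clustering follows the gradient of the density. Its refinements follow other flows in order to give saddle points and local minima clusters of their own. We ask which flows avoid spurious clusters, meaning sets of positive measure that stay forever in a compact region with no critical point. We consider all flows that respect Euclidean motions and whose velocity is, away from critical points, a smooth function of finitely many derivatives of the log-density. In every dimension and for any number of derivatives, we prove that such a flow avoids spurious clusters for all Morse densities only if it is monotone: it never decreases the density, or it never increases it. Strict monotonicity is sufficient. If a non-monotone flow moves on some log-affine piece of density, then it has spurious clusters on an open set of densities, and consistent estimators inherit them.

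**Keywords:** clustering; mode-clustering; gradient flow; spurious cluster; impossibility theorem

## 1. Introduction

Mode-clustering moves each point along the gradient of the density and groups the points that arrive at the same local mode [1,2]. Two features make it easy to interpret. The motion is local, because it only uses derivatives at the current position. It also never gets lost, because for a Morse density every point arrives at a critical point.

Scientists often want more than the modes. In a galaxy survey, the bridges between dense regions and the voids around them are of equal interest. Zhang and Chen [3] therefore proposed to descend the squared norm of the density gradient, which they call the slope. This gives every critical point its own cluster. However, the slope can also have local minima where the gradient does not vanish, and their basins belong to no critical point.

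It is natural to look for a better flow. One could mix in the gradient, use eigenvectors of the Hessian, or use higher derivatives to recognize a false minimum and steer away from it. We show that, among smooth local flows that respect Euclidean motions and ignore the normalizing constant of the density, no such design can work. If a flow goes uphill at one configuration of derivatives and downhill at another, then it has a spurious cluster for some Morse density.

Our main contributions, all for this class of flows, are as follows:

- We prove that avoiding spurious clusters for all Morse densities forces monotonicity, in every dimension and for any number of derivatives (Theorem 1).
- We show that a non-monotone flow fails on an open set of densities, provided that it moves on some log-affine piece of density (Theorem 2). The failure then carries over to estimators (Corollary 2).
- We deduce that all ascending flows without spurious clusters agree with mode-clustering almost everywhere on the cores of the modes. None of them can attach any point above a saddle to that saddle (Corollary 1).

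**Related work.** The consistency of gradient lines and of hill-climbing algorithms is studied in [4,5], and their relation to the cluster tree in [6]. These papers take hill-climbing as given, whereas we derive it. False minima of the squared gradient are well known in chemical physics [7]. The closest earlier work is that of Levitt and Ortner [8], who showed that saddle searches of dimer and gentlest-ascent type can be trapped or cycle. Obstructions to global convergence are also known for learning in games [9–11] and for polynomial root-finding [12]. These results start from a particular family of algorithms or from a prescribed kind of limit point. Theorem 1 assumes nothing about the behavior at critical points, and its conclusion constrains the velocity everywhere else. Our proofs borrow the idea of a plug from Wilson [13] and the idea of a zigzag from holonomic approximation [14].

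**Outline.** Section 2 reviews mode-clustering and slope clustering. Section 3 defines local rules and spurious clusters. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Review of Mode-Clustering

Throughout, smooth means $C^\infty$. A *Morse density* is a smooth positive density $p$ on $\mathbb R^d$ that tends to zero at infinity and has finitely many critical points, all with nonsingular Hessian.

Mode-clustering and slope clustering assign a point to the destination of the respective flows

$$\pi'(t)=\nabla p(\pi(t)),\qquad \pi'(t)=-\nabla^2p(\pi(t))\,\nabla p(\pi(t)).$$

Multiplying a velocity by a positive function does not change its flow lines. In terms of $u=\log p$, the two methods therefore follow the fields

$$\nabla u\qquad\text{and}\qquad -(\nabla^2u+\nabla u\nabla u^T)\nabla u. \tag{1}$$

## 3. Clustering via Local Rules

### 3.1. Local Rules

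Fix $k\ge1$. The *jet* of a smooth function $u$ at $x$ is $Ju(x)=(\nabla u(x),\dots,\nabla^ku(x))$. Let $\mathcal J$ be the set of all jets $J=(g,H,\dots)$ with gradient $g\neq0$. A *local rule* assigns to $u=\log p$ a velocity field $V_u$ on the non-critical points, subject to the following conditions.

**Assumptions.**

**(L)** $V_u(x)=F(Ju(x))$ for a smooth map $F:\mathcal J\to\mathbb R^d$.

**(I)** $V_{u\circ Q}(x)=Q^TV_u(Qx)$ for every orthogonal matrix $Q$.

Assumption (L) says that the rule is local and does not depend on the origin or on the normalizing constant of $p$. Assumption (I) says that it is isotropic, so it does not depend on the coordinate axes. Both fields in Equation (1) are local rules. So is Newton's flow $-H^{-1}g$ after multiplication by $(\det H)^2$.

Let $\pi_x$ be the maximal forward flow line of $V_u$ from $x$. The *cluster* of a critical point $m$ consists of $m$ and all $x$ for which $\pi_x$ tends to $m$.

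### 3.2. Types of Rules

For a compact set $K$ containing no critical point of $u$, define

$$T(u,K)=\{x:\ \pi_x(t)\in K\text{ for all }t\ge0\}.$$

We call this set a *spurious cluster* if it has positive Lebesgue measure. A rule is *reliable* if no Morse density has a spurious cluster. A reliable rule may still fail on a null set, and it may send points to infinity, as the outlier clusters of [3] do.

A rule is *ascending* if $\langle F(J),g\rangle\ge0$ on $\mathcal J$, and *descending* if $\langle F(J),g\rangle\le0$ on $\mathcal J$. In either case it is *monotone*.

## 4. Theory

We write $\|f\|_{r,K}$ for the largest absolute value on $K$ of the partial derivatives of $f$ of orders $0,\dots,r$.

### 4.1. Characterization of Reliable Rules

**Theorem 1** (Reliable rules are monotone). *Let $d\ge1$ and $k\ge1$, and assume (L) and (I).*

1. *Every reliable rule is monotone.*
2. *If $\langle F(J),g\rangle>0$ on all of $\mathcal J$, or $\langle F(J),g\rangle<0$ on all of $\mathcal J$, then the rule is reliable.*

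The second part is elementary. The first part says that its argument, in which the density itself measures progress, reflects a necessary feature of any reliable rule. Isotropy cannot be dropped, since a constant nonzero velocity is reliable and not monotone.

The next result shows that the failure is not confined to exceptional densities. It uses one more assumption.

**(M)** $F(g,0,\dots,0)\neq0$ for some $g\ne0$.

**Theorem 2** (Stability of spurious clusters). *Let $d\geq 1$ and $k\geq 1$. Assume (L), (I) and (M), and suppose that the rule is not monotone. Then there are a Morse density $p$, a compact set $K$ without critical points of $p$, and $\varepsilon>0$ such that $T(w,K)$ has positive measure for every smooth $w$ with $\|w-\log p\|_{k+1,K}<\varepsilon$.*

The slope flow satisfies (M), because $F(g,0)=-\|g\|^2g$. It is not monotone, because $\langle F,g\rangle=-g^THg-\|g\|^4$ takes both signs.

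**Remark.** If (M) fails, the rule is unreliable for a simple reason: it stands still on any ball where the density is log-affine. We do not claim that this failure is stable. We also do not classify the rules that are monotone but not strictly so.

### 4.2. Consequences for Clusters and Estimators

A *core* is a connected component of an upper level set $\{p\ge\lambda\}$, $\lambda>0$, that contains exactly one critical point. That point is a mode.

**Corollary 1.** *Assume (L) and (I), let the rule be reliable, and let $p$ be a Morse density.*

1. *If the rule is ascending, the cluster of each critical point $m$ lies in $\{p\le p(m)\}$, and almost every point of a core belongs to the cluster of its mode.*
2. *Otherwise, the cluster of each critical point $m$ lies in $\{p\ge p(m)\}$.*

*In particular, the cluster of a saddle point never contains a neighborhood of that point.*

Thus, a reliable rule that attracts a neighborhood of a mode must reproduce mode-clustering on the cores. The ridges that rise from a saddle toward the modes cannot belong to the cluster of that saddle.

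**Corollary 2.** *In the setting of Theorem 2, let $\hat p_n$ be a smooth estimator with $\|\hat p_n-p\|_{k+1,K}\to0$ in probability. With probability tending to one, the rule applied to $\hat p_n$ has a spurious cluster in $K$.*

The density $p$ can be taken to be Gaussian outside a ball. The corollary then covers the Gaussian kernel density estimator with $h\to0$ and $nh^{d+2k+2}/\log n\to\infty$, by the usual uniform rates [15].

### 4.3. Idea of the Proof

The difficulty is that $F$ is unknown. Bending the density creates large higher derivatives, to which the rule may react in any way. The flow may even undo a perturbation exactly, as Newton's flow does [16].

We therefore turn the absence of spurious clusters into a tool. If one function is implanted inside another without creating critical points, almost every flow line must find its way out. For $d\ge3$, this produces a path that lowers the density and that starts and ends where $u$ is affine. An area count shows that the descent can be combined with contraction of nearby flow lines. Rotated copies then close up into an attracting periodic orbit.

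In the plane, such copies would cross each other. There we assemble downhill pieces into a closed zigzag that can be crossed in only one direction, and we place an uphill circle opposite to it.

## 5. Conclusions

For smooth isotropic local rules, avoiding spurious clusters on all Morse densities forces the flow to be monotone. A method that gives full neighborhoods to both modes and saddles must therefore accept spurious clusters or leave this class. For example, it could use memory, global information, or prior bounds on the derivatives of the density. Our results do not cover such methods. It remains open whether Theorem 2 holds without Assumption (M).

## Appendix A. Proofs

### A.1. Reduction

A smooth function is *regular* if it has no critical point. It is *unit affine* if it is affine with gradient of norm one. We apply the rule to arbitrary regular functions. By (L) and (I), we may add constants to them and move them by Euclidean motions.

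**Lemma A1.**

*(a) If $u$ is regular near a compact set $K$, there is a Morse density $p$ such that $\log p-u$ is constant near $K$.*

*(b) Let $d\ge2$, and let $w$ be regular on a connected open set $\Omega$. Let $B_1,\dots,B_N\subset\Omega$ be disjoint closed balls, and let $\Phi_i:B_i\to\Omega$ be orientation-preserving embeddings with disjoint images. Then some regular function on $\Omega$ equals $w\circ\Phi_i$ on each $B_i$ and equals $w$ outside a compact subset of $\Omega$.*

**Proof.** (a) Extend $u$ so that it equals $-\|x\|^2$ outside a large ball. A small perturbation supported in a compact set disjoint from $K$ makes all critical points nondegenerate. Then normalize $e^u$.

(b) The disc theorem ([17]; [18], Chapter 8, Section 3) states that, under these hypotheses, the $\Phi_i$ extend to one compactly supported diffeomorphism $\Phi$ of $\Omega$. Take $w\circ\Phi$. □

**Proof of Theorem 1, given Theorem 2.** A reliable rule satisfies (M). Otherwise, Lemma A1(a) gives a Morse density with a ball of stationary non-critical points. Theorem 2 with $w=\log p$ now gives the first part. For the second part, $u$ changes along flow lines in $K$ at a rate of one sign that is bounded away from zero. Hence $T(u,K)$ is empty. □

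**Proof of Theorem 2.** This proof runs through Appendix A.4. Suppose that the conclusion is false. By Lemma A1(a), the following exit property holds.

**(E)** If $u$ is regular near a compact set $K$, there are smooth $\tilde u$ with $\|\tilde u-u\|_{k+1,K}$ arbitrarily small such that almost every flow line of $\tilde u$ starting in $K$ leaves $K$.

We will contradict (E). By (I), $F(g,0,\dots,0)$ is parallel to $g$. By (M), we can replace $F(J)$ with $cF(\lambda J)$, for suitable $c>0$ and $\lambda\ne0$, so that

$$V_\ell=\nabla\ell\quad\text{for every unit affine }\ell. \tag{A1}$$

This preserves (E) and non-monotonicity. Hence the open set of jets with $\langle F,g\rangle<0$ is nonempty. We call a function *downhill* where its jets lie in this set.

If $d=1$, reflection gives a downhill jet with $g>0$. Take $u$ with $u'>0$ on $[0,1]$ that is unit affine near $0$ and has this jet at $1$. The field points strictly into $[0,1]$ at both ends, contradicting (E). From now on, $d\ge2$.

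### A.2. Passages and Plugs

An *itinerary* is a smooth curve $\gamma:[0,T]\to\mathbb R^d$ with a germ $u_t$ of a regular function at each $\gamma(t)$. We require that, locally in $t$, the germs come from one function, and that $\gamma'(t)=V_{u_t}(\gamma(t))\ne0$. The curve may cross itself with different germs. If it is injective, or is a simple closed curve with matching germs, then the germs come from a single function on a thin tubular neighborhood.

The linearized flow induces a *transfer map* $M:\gamma'(0)^\perp\to\gamma'(T)^\perp$. We define the *expansion* and the *rise* of the itinerary by

$$a=\log|\det M|,\qquad b=u_T(\gamma(T))-u_0(\gamma(0)).$$

An itinerary is *straight* where its germs are unit affine.

Consider a time interval on which $\gamma$ is injective, with germs from a function $w$. We call it *movable* if there are $\psi_1,\dots,\psi_{d-1}$, vanishing near both endpoints, such that the first-order displacements at the final endpoint caused by the perturbations $w+\varepsilon\psi_i$ span the normal space. This property persists under small $C^{k+1}$ perturbations.

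A movable interval lets us translate the rest of the itinerary by any small vector $v$. Indeed, let $\vartheta$ be a cutoff that goes from $0$ to $1$ along the interval, and consider

$$w+\vartheta\,\{w(\cdot-v)-w\}+\sum_i z_i\psi_i.$$

The implicit function theorem gives $z=z(v)$ for which the flow line joins the translated curve.

A *passage* is an itinerary that is straight near both ends and such that, whenever $\gamma(s)=\gamma(t)$ with $s<t$, the interval $(s,t)$ contains a movable interval.

Finally, an end of an itinerary is *$\rho$-calm* if, for a duration $\rho$ next to it, the germs come from a function within $\varepsilon(\rho)$ of a unit affine function. The distance is measured in $C^{k+1}$ on the ball of radius $4\rho$ about the endpoint. We fix $\varepsilon(\rho)>0$ small enough for the next lemma.

**Lemma A2.**

*(a) Every straight interval is movable.*

*(b) There is a passage with $a<0$ and $b>0$.*

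*(c) There is a passage whose final direction is opposite to its initial direction.*

*(d) A calm end contains a movable interval. An injective itinerary with $\rho_1$-calm and $\rho_2$-calm ends extends to a passage, with $a$ changed by at most $1$ and $b$ by at most $3(\rho_1+\rho_2)$.*

**Proof.** Use coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and the function $u=t$. The linearization of the rule at $u$ has constant coefficients. By Equation (A1), it sends the perturbation $z\cdot y$ to the vector $(0,z)$. Let $\chi(t)$ be a bump function of integral one. When we integrate the linearized velocity along a line parallel to the $t$-axis, all terms that contain a derivative of $\chi$ disappear.

(a) The perturbation $\chi(t)\,z\cdot y$ displaces the axis by $z$ to first order.

(b) The function $t-\varepsilon\chi(t)\|y\|^2/2$ has transfer map $(1-\varepsilon)I+O(\varepsilon^2)$.

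(c) A cutoff between $t$ and a nearby unit affine function turns the flow by a prescribed small angle $\pi/N$. Concatenate $N$ rotated copies.

(d) Consider the initial end. By (a) and continuity, $[\rho/3,2\rho/3]$ is movable. Cut off the function to the nearby affine function within distance $\rho$ behind $\gamma(0)$, and follow the flow backward for time $2\rho$. The curve is nearly a straight segment on $[-2\rho,\rho]$, so it is injective there. Any crossing that involves the extension therefore encloses the movable interval. The bounds follow by continuity, and the other end is treated in the same way. □

By (a), two passages can be concatenated after a Euclidean motion and the addition of a constant. Their expansions add, and so do their rises.

**Lemma A3.** *Let $q$ be regular near $x_0$, with $V_q(x_0)\neq0$. For every small $\delta$, there is a regular function $q_1=q+O(\delta)$, equal to $q$ outside $B(x_0,3\delta)$, with two properties. Almost every flow line starting in this ball leaves it and continues as a flow line of $q$. Flow lines starting near $x_0$ have a $\rho$-calm initial end, for some $\rho<\delta$.*

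**Proof.** By the submersion theorem, there is an orientation-preserving embedding $\Phi$ of a small ball about $x_0$ into $B(x_0,\delta)$ such that $q\circ\Phi$ is unit affine. Apply Lemma A1(b) with $\Omega=B(x_0,\delta)$. Perturb the result by (E) on the closed ball of radius $3\delta$, and cut off the perturbation between radii $2\delta$ and $3\delta$.

Almost every flow line starting in $B(x_0,2\delta)$ leaves that ball. Outside $B(x_0,\delta)$, the field is nearly constant near $x_0$. A line that has left $B(x_0,2\delta)$ therefore moves away without returning to $B(x_0,\delta)$, and a line that avoids $B(x_0,\delta)$ passes through. □

### A.3. Dimension at Least Three

**Lemma A4.** *No passage has both $a<0$ and $b<0$.*

**Proof.** Suppose that one does. Write $Me_i=\sigma_if_i$, where $(e_i)$ and $(f_i)$ are orthonormal frames. By (I), we can concatenate $d-1$ copies so that each $f_i$ is matched with $e_{i+1}$ of the next copy, with indices taken cyclically. The resulting transfer map is $e^a$ times an isometry.

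Repeat this passage many times, and append the passage of Lemma A2(c). We still have $\|M\|<1$ and $b<0$. Append a straight segment to make $b=0$. Then follow the whole passage by its image under the point reflection that interchanges its endpoints. This gives a closed itinerary with a contracting return map. For every pair of crossing times, both arcs between them contain a movable interval.

We now remove the crossings. The crossing pairs form a compact set away from the diagonal. Cover it by the interiors of finitely many products $I_j\times I_j'$ of closed intervals, with a movable interval in each of the two gaps between $I_j$ and $I_j'$. These two movable intervals let us translate $\gamma(I_j)$ by a small vector while fixing $\gamma(I_j')$. The difference set $\gamma(I_j')-\gamma(I_j)$ is null because $d\ge3$, so almost every such translation separates the two arcs. Treat the indices $j$ in turn, with translations small enough to preserve the earlier separations, the movable intervals and the contraction. No crossing appears outside the cover.

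We obtain an attracting hyperbolic periodic orbit of a function that is regular near the orbit. It persists under small $C^{k+1}$ perturbations and traps an open set, contradicting (E). □

The next lemma will remove crossings where no movable interval is available. Let $\gamma$ be a short, non-stationary flow line of $q$ that ends at $y$, and let $I$ be an interval of earlier times. Let $\chi$ be a cutoff equal to $1$ near $\gamma(I)$ and to $0$ near $y$. For an infinitesimal Euclidean motion $\xi$, put

$$q_\xi=q+\chi\,\{q\circ\exp(-\xi)-q\}. \tag{A2}$$

Let $P$ be a submersion to $\mathbb R^{d-1}$ that is constant on the flow lines of $q$. Follow the flow of $q_\xi$ backward from $y$, and let $N_t(\xi)$ be the first-order change of $P$ at time $t\in I$. We call an arc *circular* if it lies on a circle or a line.

**Lemma A5.** *The linear map $N_t$ is nonzero for some $t\in I$. If $\gamma(I)$ is not circular, then $N_t$ has rank at least two for some $t\in I$.*

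**Proof.** On $I$, the perturbed line is the image under $\exp\xi$ of a flow line of $q$. Therefore

$$N_t(\xi)=dP_{\gamma(t)}\,\xi(\gamma(t))+c(\xi),$$

where $c$ is linear and independent of $t$. Let $t\ne t'$. As $\xi$ ranges over the rotations about $\gamma(t')$, the vector $\xi(\gamma(t))$ ranges over the orthogonal complement of the chord. Since the arc is short, $dP$ maps this complement onto $\mathbb R^{d-1}$. Hence $N_t-N_{t'}$ has rank $d-1$. This proves the first claim, and the second when $d\ge4$.

Let $d=3$, and suppose that every $N_t$ is annihilated by a covector $\eta_t\neq0$. Put $n_t=dP^T\eta_t$, which is a nonzero normal to the curve. The functionals $\xi\mapsto\langle n_t,\xi(\gamma(t))\rangle$ equal $-\eta_t\circ c$, so they lie in a fixed space of dimension at most two. These functionals are the Plücker coordinates of the lines $\gamma(t)+\mathbb Rn_t$. The lines are distinct, because no chord is normal to the arc.

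If a combination of two such functionals with nonzero coefficients is again a line, the Plücker relation forces the two lines to be coplanar. All the lines therefore lie in one plane and are concurrent or parallel. The arc lies in that plane and is orthogonal to them, so it is circular. □

**Lemma A6.** *There is a passage with $b<0$.*

**Proof.** *Step 1: a downhill arc.* Take a short flow line of a downhill function $q$. If it is circular, the first claim of Lemma A5 gives a small $\xi$ for which the flow line of $q_\xi$ follows it near $y$ and then leaves it. That line is downhill and not circular. We may thus assume that the arc-length equation of circular arcs, $x'''+\|x''\|^2x'=0$, fails at a point $y_0$. It then fails for all flow lines near $y_0$. Choose $x_0$ slightly upstream of $y_0$, and put $3\Delta=q(x_0)-q(y_0)>0$.

*Step 2: the entrance.* Apply Lemma A3 at $x_0$, with $\delta$ much smaller than $\Delta$. We obtain an injective flow line $\gamma:[0,T]\to\mathbb R^d$ of $q_1$, with a calm initial end and rise less than $-2\Delta$. It ends at a point $y_1$ near $y_0$. Near $y_1$, we have $q_1=q$ and no subarc is circular.

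*Step 3: the exit.* Let $r$ be small, and let $I$ be the interval of times at which $\gamma$ is at distance between $r/4$ and $r/2$ from $y_1$. Choose $\chi$ in Equation (A2) supported near $\gamma(I)$. By Lemma A5, $N_t$ has rank at least two on a nondegenerate closed interval $I'\subset I$. Let $z=\gamma(t_z)$, with $t_z$ interior to $I'$, and let $e$ be the unit tangent at $z$. With $\Lambda=1+\sup\|\nabla q\|$, define

$$B=\overline{B(z+re,r)},\qquad \Omega=B(z+\Lambda re,\Lambda r+\eta).$$

For small $r$, the arc after $z$ lies in the interior of $B$. Moreover, $\langle x-z,e\rangle\ge-\eta$ on $\overline\Omega$, and $\gamma$ is nearly straight at this scale. So for small $\eta\in(0,r)$, the arc before $I'$ misses $\overline\Omega$.

Let $c_B$ and $c_\Omega$ be the two centers. Let $n$ be the unit vector along $\nabla q(c_B)$, and let $\Pi$ be the projection onto $n^\perp$. Define

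$$\ell(x)=q(c_B)+\langle n,x-c_\Omega\rangle,\qquad \Phi(x)=c_\Omega+\{q(x)-q(c_B)\}n+\Pi(x-c_B).$$

Then $\Phi$ embeds $B$ in $\Omega$, preserves orientation, and satisfies $\ell\circ\Phi=q$. Lemma A1(b) gives a regular function that equals $q$ on $B$ and equals $\ell$ near a sphere $\Sigma\subset\Omega$ enclosing $B$. Perturb it by (E) to a function $w$. For almost every $y$ near $y_1$, the flow line $\Gamma$ of $w$ from $y$ reaches $\Sigma$. Stop it at its first arrival. If the perturbation is small, the final end is $\rho$-calm for some $\rho<r$, and the rise of $\Gamma$ is $O(r)$.

*Step 4: joining the two parts.* Choose $t'>t_z$ in $I'$. Let $\zeta$ be a cutoff supported in the interior of $B$ and equal to $1$ near $\gamma([t',T])$. Let $\gamma_\xi:[0,T]\to\mathbb R^d$ be the flow line that ends at $y$ for the function

$$q_1+\zeta(w-q)+\chi\{q\circ\exp(-\xi)-q\}.$$

Take the perturbation in Step 3, the distance $\|y-y_1\|$ and then $\xi$ sufficiently small. Then $\gamma_\xi$ is injective, has a calm initial end, and has the same germ as $\Gamma$ at $y$. We check its intersections with $\Gamma$ on three ranges of time.

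- Before $I'$, it misses $\overline\Omega$, and hence misses $\Gamma$.
- On $[t',T]$, the curve $\gamma_0$ is the past of $y$ under $w$. It meets $\Gamma$ only at $y$, since otherwise the orbit would be periodic and would never reach $\Sigma$. This persists for small $\xi$, because $\gamma_\xi=\gamma_0$ near $y$.
- On $I'$, the map $(\xi,t)\mapsto\gamma_\xi(t)$ has rank at least three. The preimage of the curve $\Gamma$ therefore has codimension at least two, and its projection to the space of $\xi$ is null.

For almost every small $\xi$, the concatenation of $\gamma_\xi$ and $\Gamma$ is thus an injective itinerary with calm ends. Lemma A2(d) extends it to a passage, whose rise is negative when $\delta$ and $r$ are small. □

**Lemma A7.** *There is no $\beta>0$ such that $a+\beta b\ge0$ for all passages.*

**Proof.** Suppose that there is. By Lemma A2(d), every injective itinerary with $1$-calm ends satisfies

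$$a\ge-\beta b-C,\qquad C=1+6\beta. \tag{A3}$$

Choose $L>1$ with $\beta(L-1)-C-1\ge\log2$, and put $A=2L+50$. For large $R$, let $w(x)=h(\|x\|)$, where $h'>0$ and

$$h(r)=r-R\ \text{ for } r\le R+10,\qquad h(r)=r-2R+A\ \text{ for } r\ge2R-10.$$

The shell $\Omega=\{R+10<\|x\|<2R-10\}$ contains at least $cR^d$ disjoint closed balls $B_i$ of radius $L+10$, where $c>0$ does not depend on $R$. Let $c_i$ be their centers, and put $u_i(x)=L+25+\langle e_1,x-c_i\rangle$.

Choose embeddings $\omega_i$ of $(d-1)$-dimensional balls into the unit sphere, with disjoint images. With suitable orientations, the maps

$$\Phi_i(x)=h^{-1}(u_i(x))\,\omega_i(x_2,\dots,x_d)$$

satisfy the hypotheses of Lemma A1(b). We obtain a regular function that equals $u_i$ on $B_i$ and equals $w$ outside $\Omega$. Perturb it slightly by (E) on $\{R-5\le\|x\|\le2R+5\}$. For large $R$, Equation (A1) shows that the field is nearly the outward unit normal on the spheres of radii $R$ and $2R$. Ends on the outer sphere $\Sigma$ are $1$-calm.

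Let $D$ be the union of the unit discs centered at the $c_i$ and orthogonal to $e_1$. The flow is transverse to $D$, so almost every $x\in D$, with respect to area, reaches $\Sigma$. Let $E(x)$ be the first arrival point, and let $j(x)<\infty$ be the number of further visits to $D$ before then. The map $E$ is a local diffeomorphism. It is injective on each set $\{j(x)=j\}$, by backward uniqueness of the flow.

Split the path from $x$ to $E(x)$ into three kinds of arcs.

- After each visit to $D$, follow the flow for time $L$. This arc is nearly straight and has $a\ge-1$.
- From there to the next visit, the rise is at most $-(L-1)$. Equation (A3) gives $a\ge\beta(L-1)-C$.
- The last arc to $\Sigma$ has rise at most $A$, so $a\ge-\beta A-C$.

Hence the Jacobian of $E$ at $x$ is at least $c_0 2^{j(x)}$, where $c_0>0$ does not depend on $R$. By the area formula,

$$\operatorname{area}(D)\le\sum_{j\ge0}\frac{\operatorname{area}(\Sigma)}{c_02^j}=O(R^{d-1}).$$

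But the area of $D$ is at least a constant times $R^d$, which is a contradiction for large $R$. □

**Completion of the proof for $d\ge3$.** Let $\beta$ be the infimum of $a/|b|$ over the passages with $b<0$. By Lemmas A4 and A6, $0\le\beta<\infty$. By definition, $a+\beta b\ge0$ when $b<0$.

Suppose that a passage has $b\ge0$ and $a+\beta b<0$. Choose $\beta'>\beta$ with $a+\beta'b<0$, and choose a second passage with $b'<0$ and $a'\le\beta'|b'|$. Concatenate $N$ copies of the first with the least number of copies of the second that makes the rise negative. The expansion is at most $N(a+\beta'b)+\beta'|b'|$. This is negative for large $N$, contradicting Lemma A4.

Thus $a+\beta b\ge0$ for all passages. Lemma A2(b) gives $\beta>0$, and this contradicts Lemma A7.

### A.4. Dimension Two

A *wall* is a simple, piecewise smooth curve that the field crosses transversally and always from the same side. At a corner, this is required for both one-sided tangents. Walls persist under small perturbations of the field. We will construct a closed wall from copies of a downhill function.

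In a flow box of a function $q$, use coordinates $(t,y)$, where $t$ increases along the flow and the *label* $y$ is constant on flow lines. The flow lines of $q+\varepsilon\psi$ satisfy

$$dy/dt=\varepsilon\,\mathcal L\psi+O(\varepsilon^2),$$

where $\mathcal L$ is a linear differential operator. The form $\mathcal L\psi\,dt$ along a flow line does not depend on the choice of $t$. A *test perturbation* for a segment of a flow line is a function $\psi$ that vanishes near both ends of the segment.

**Lemma A8.** *There is a downhill function $q$ on a flow box such that every flow line has nowhere vanishing curvature and carries a smooth function $\mu>0$ with the following property. If a smooth $\rho$ is supported in the interior of a segment and $\int\mu\rho\,dt=0$, then $\rho=\mathcal L\psi$ for a test perturbation $\psi$ of that segment.*

**Proof.** Let $\theta(J)$ be the angle of $F(J)$ on the set of downhill jets. By (I), it is not locally constant. Let $m$ be the highest order of derivative on which it depends somewhere in this set. Restrict to a nonempty open subset $U$ on which one of its partial derivatives with respect to the entries of order $m$ is nonzero.

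Let $\tau=F/\|F\|$, and let $\nu$ be $\tau$ turned by a right angle. The variation of $\theta$ caused by a perturbation $\psi$ has the form

$$\sum_{1\le i+j\le m}\sigma_{ij}(J)\,\partial_\tau^i\partial_\nu^j\psi,$$

where the directions $\tau$ and $\nu$ are frozen at the point. The quantity $\mathcal L\psi$ is a nonvanishing multiple of this variation. Let $W$ be the largest value of $i+2j$ for which $\sigma_{ij}$ is not identically zero on $U$, and put $n=\lfloor W/2\rfloor$.

Consider a flow line with jets in $U$, arc length $t$ and curvature $\kappa$. Let $(t,z)$ be normal coordinates around it. At the point $\gamma(t_0)+h_1\tau+h_2\nu$, give $h_1$ weight one and $h_2$ weight two. Up to terms of weight at least three,

$$t=t_0+h_1,\qquad z=h_2-\kappa h_1^2/2.$$

Take $\psi=f(t)z^n$. Only its Taylor terms of weight at most $W$ contribute to the variation. That variation is therefore $Qf$ if $W$ is even, and $Qf'+Q_0f$ if $W$ is odd. Here $Q_0$ is smooth and

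$$Q=\sum_{i+2j=W}\sigma_{ij}\,i!\,j!\binom nj(-\kappa/2)^{n-j}.$$

Choose $q$ so that one of the coefficients $\sigma_{ij}$ in this sum is nonzero at the origin. Then $Q$ is a nonzero polynomial in $\kappa$ there.

Add to $q$ a small homogeneous polynomial $P$ of degree $m+1$. This leaves $\tau$ and the $\sigma_{ij}$ unchanged at the origin. It changes $\kappa$ by $\sum_{i+j=m}\sigma_{ij}\partial_\tau^{i+1}\partial_\nu^jP$, which can be any small number. We can thus arrange that $Q\ne0$ and $\kappa\ne0$ at the origin, and hence on a small flow box.

If $W$ is even, we solve for $f$ by division and take $\mu=1$. If $W$ is odd, let $\mu$ be a positive integrating factor of the first-order equation for $f$. The solution has compact support exactly when $\int\mu\rho\,dt=0$. □

Fix this $q$. For an infinitesimal Euclidean motion $\xi$, put $\psi_\xi=-\langle\xi,\nabla q\rangle$ and $v_\xi=dy(\xi)$. Moving $q$ moves its flow lines, so

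$$\mathcal L\psi_\xi=\partial_tv_\xi. \tag{A4}$$

**Teeth and bands.** Let $\xi$ generate the rotations $R_\phi$ about a point $O$, in either sense, and suppose that $v=v_\xi>0$ on the part of the box in use. The circles about $O$ are then transverse to the flow, so we may take $t=\pm\|x-O\|$.

Fix an interval $[t_0,t_1]$ and put $\omega(t)=(t_1-t)/(t_1-t_0)$. Let $y$ be a label, and let $\alpha,\lambda$ be numbers with $\alpha v+\lambda>0$ along its segment. A *tooth* for $(y,\alpha,\lambda)$ is a function $\psi$ that equals $\alpha\psi_\xi$ near $t_0$, vanishes near $t_1$, and satisfies

$$\mathcal L\psi>\partial_t\{(\alpha v+\lambda)\omega\}\quad\text{on }[t_0,t_1]\times\{y\}. \tag{A5}$$

By Equation (A4), this inequality holds automatically at both endpoints.

Next, let $s\mapsto(\phi(s),y(s))$ be a smooth closed path along which $\phi$ increases by $2\pi$ and $\phi'v+y'>0$. The map $(t,s)\mapsto R_{\phi(s)}(t,y(s))$ gives coordinates on an annulus about $O$. The *band function* of the path is $\bar u(t,s)=q(t,y(s))$. It satisfies $\partial_t\bar u<0$. Where $\phi$ is constant, it is exactly a rotated copy of $q$.

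**Lemma A9.** *Suppose that $(y(s),\phi'(s),y'(s))$ has a tooth over $[t_0,t_1]$ for every $s\in S$, where $S$ is a closed interval or the whole circle. Then $\bar u$ can be changed in an arbitrarily small neighborhood of $[t_0,t_1]\times S$, without creating critical points, so that it has an arbitrarily fine zigzag wall between $t=t_0$ and $t=t_1$ along $S$. The wall is closed if $S$ is the circle. If $\phi'=0$ near the ends of $S$, no change is needed near those ends.*

**Proof.** Let $\chi(t)$ equal $1$ near $t_0$ and $0$ near $t_1$. Write each tooth as $\alpha\chi\psi_\xi+\tilde\psi$, where $\tilde\psi$ is a test perturbation. Inequality (A5) is an open condition. By compactness, finitely many choices of $\tilde\psi$ suffice, and the inequality holds with a uniform margin $2\eta>0$. Near ends where $\phi'=0$, we take $\tilde\psi=0$.

Divide $S$ by points $s_j$ at spacing $\varepsilon$, and describe the $j$th piece after applying $R_{\phi(s_j)}^{-1}$. Its *rising side* is the graph

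$$y=y(s_j)+\varepsilon\eta(t-t_0),$$

and carries the function $q$. In the same coordinates, the next rising side is this graph plus $\varepsilon(\phi'v+y')+O(\varepsilon^2)$. The *falling side* is the convex combination of these two graphs, with weight $\omega(t)$ on the next one. It carries the function

$$q+\chi\{q\circ R^{-1}_{\phi(s_{j+1})-\phi(s_j)}-q\}+\varepsilon\tilde\psi.$$

The sides are strictly ordered for $t_0<t<t_1$, so they form a simple zigzag. The functions on adjacent sides agree near each vertex.

On a rising side, the slope $dy/dt$ exceeds that of the flow by $\varepsilon\eta$. On a falling side, Inequality (A5) shows that the slope of the flow exceeds that of the side by at least $\varepsilon\eta+O(\varepsilon^2)$. Thus the zigzag always crosses flow lines toward increasing labels, and it is a wall.

In the coordinates $(t,s/\varepsilon)$, the sides are uniformly separated away from the vertices. Their functions therefore define one function $w$ on a neighborhood of the zigzag of uniform width. Choose a cutoff $\zeta$ supported there, equal to $1$ near the zigzag, with $\partial_t\zeta$ bounded uniformly in $\varepsilon$. On this neighborhood, both $w-\bar u$ and $\partial_t(w-\bar u)$ are $O(\varepsilon)$, where $\partial_t$ is taken at fixed $s$. Hence $\bar u+\zeta(w-\bar u)$ has a negative $t$-derivative for small $\varepsilon$. □

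In one case below, the label must increase along the zigzag. The next lemma lets us reset it.

**Lemma A10.** *For every ball in the flow box, there is a regular function, equal to $q$ outside the ball, with a flow line that enters the ball and leaves it with a different label.*

**Proof.** Take $q_1$ from Lemma A3 inside the ball, and suppose that every line that passes through keeps its label. Almost every incoming line passes through. So almost every outgoing line is the continuation of an incoming one. The lines that leave from near $x_0$ fill a nonempty open set of labels, and hence one of them comes from outside. It contains a movable interval by Lemma A2(d). A small perturbation in a thin neighborhood of this interval changes its outgoing label and preserves its incoming label. □

**Construction of a closed wall.** In each of the following cases, $O$ can be taken arbitrarily far away.

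*Case 1: some segment has a test perturbation with $\int\mu\mathcal L\psi\,dt\ne0$.* By Lemma A8, every smooth $\rho$ supported inside this segment is then $\mathcal L\psi$ for a test perturbation. Choose $O$ far along a tangent line, so that $v>0$. We can correct any candidate in the interior to satisfy Inequality (A5) with $\alpha=2\pi$ and $\lambda=0$. Lemma A9, with $\phi=2\pi s$ and constant label, gives a closed wall.

Suppose from now on that Case 1 does not occur. On each flow line, and for each infinitesimal motion $\xi$, define

$$c_\xi(t)=\mu(t)v_\xi(t)-\int^t\mu\,\mathcal L(\chi\psi_\xi),$$

where the cutoff $\chi$ vanishes near the lower limit of integration and equals $1$ near $t$. This does not depend on $\chi$, and it is linear in $\xi$. By Equation (A4), $c_\xi'=\mu'v_\xi$.

Let $\psi$ have the endpoint values of a tooth. Integration by parts gives

$$\int_{t_0}^{t_1}\mu\big[\mathcal L\psi-\partial_t\{(\alpha v+\lambda)\omega\}\big]dt=\alpha c_\xi(t_0)+\lambda\mu(t_0)+\int_{t_0}^{t_1}\mu'(\alpha v+\lambda)\omega\,dt. \tag{A6}$$

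If this number is positive, a tooth exists. Indeed, the bracket is positive near both ends. There is then a positive function with the same values near the ends and the same $\mu$-integral, and Lemma A8 supplies the correction.

*Case 2: $c_\xi(t)\ne0$ for some $\xi$, flow line and $t$.* We claim that some rotation about a distant point has $v_\xi>0$ and $c_\xi>0$ at one point of this line.

Represent the restriction of $c$ to translations by a vector $C(t)$. Its derivative $\mu'\nabla y$ is normal to the line. If $\langle C,\tau\rangle\ne0$ somewhere, a suitable translation $\pm\nu+r\tau$, $r\in\mathbb R$, has both signs positive there. Translations are limits of rotations about distant points, so the claim follows.

Otherwise, differentiating $\langle C,\tau\rangle=0$ gives $\kappa\langle C,\nu\rangle=0$, so $C=0$. Then $c_\xi$ depends only on the angular velocity of $\xi$. Rotations about points far upstream and far downstream, each oriented so that $v_\xi>0$, have angular velocities of opposite signs. One of them has $c_\xi>0$, which proves the claim.

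With $\alpha=2\pi$, $\lambda=0$ and $t_1$ close to $t_0$, the right side of Equation (A6) is now positive. Lemma A9 again gives a closed wall.

*Case 3: all $c_\xi$ vanish on all flow lines.* Then $\mu'=0$. By Equation (A6), a tooth exists whenever $\alpha\ge0$ and $\lambda>0$. Choose a distant $O$ such that $v>0$ on the box, shrinking the box if necessary. Fix three disjoint closed $t$-intervals $I_1<I_2<I_3$.

For small $\delta$, apply Lemma A10 in a ball inside $\{t\in I_2,\ |y|<\delta\}$. Suppose that the resulting line enters with label $y^+$ and leaves with label $y^-<y^+$. If its label increases instead, we interchange the roles of $I_1$ and $I_3$ and traverse the line backward. Choose

$$y^-<y_1<y_2<y_3<y_4<y^+.$$

Take band functions $\bar u_1,\bar u_2,\bar u_3$ from three closed paths with $\phi'\geq 0$ and $|y|\le2\delta$, as follows.

- For $\bar u_3$, the label increases strictly from $-\delta$ to $y_3$. During this stage, $\phi=0$ near $[-\delta,y_1]$ and $\phi=\pi$ near $[y_2,y_3]$.
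- For $\bar u_1$, the label increases strictly from $y_2$ to $\delta$. During this stage, $\phi=\pi$ near $[y_2,y_3]$ and $\phi=2\pi$ near $[y_4,\delta]$.
- For $\bar u_2$, the label increases through a neighborhood of $[-\delta,\delta]$ once with $\phi=0$ and once with $\phi=\pi$.

On the remaining parts, the label decreases only slowly compared with the increase of $\phi$, so that $|y'|\le\phi'v+y'$ throughout. The gradients of the $\bar u_i$ are then bounded independently of $\delta$.

Let $Y$ be the rotation-invariant field that equals $\partial_t$ along the flow line $y=0$. We have $\bar u_i=q(t,0)+O(\delta)$ and $Y\bar u_i=\partial_tq(t,0)+O(\delta)$. Combine the three functions by a fixed partition of unity in $t$, using $\bar u_i$ near $I_i$. For small $\delta$, the result has a negative $Y$-derivative, so it is regular. It equals $q$ on the ball of Lemma A10, and we insert the function of that lemma there.

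Lemma A9 gives a zigzag over $I_3$ from $(\phi,y)=(0,y_1)$ to $(\pi,y_2)$. It gives another over $I_1$ from $(\pi,y_3)$ to $(2\pi,y_4)$. End both at vertices that face $I_2$, and join them by two arcs.

- In the copy of $q$ with $\phi=\pi$, descend from $I_3$ to $I_1$ while the label increases from about $y_2$ to about $y_3$.
- In the copy with $\phi=0$, rise from $I_1$ while the label increases from about $y_4$ to nearly $y^+$. Follow the line of Lemma A10 through $I_2$, tilted slightly toward increasing labels within a thin flow box. We emerge with label near $y^-$, and we increase it to about $y_1$ before reaching $I_3$.

Every piece crosses flow lines in the same direction. We have therefore obtained a closed wall.

**Completion of the proof for $d=2$.** In all three cases, we have a regular function $u$ on an annulus about $O$ and a closed wall that winds once around $O$. The flow crosses this wall toward larger $t$. Near the edge of the annulus with larger $t$, we have $Yu<0$ for a rotation-invariant field $Y$ with $Yt=1$.

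Let $\vartheta(t)$ increase from $0$ to $1$ near that edge. For a large constant $C$, the function $(1-\vartheta)u+\vartheta\,(-t-C)$ is still regular. Beyond the cutoff it is radial with slope of size one. Since $O$ is far away, its jets there are close to unit affine jets. By Equation (A1), the flow crosses a circle in this region toward smaller $t$.

The compact region between the wall and this circle has no critical point, and the field points strictly into it along its whole boundary. This contradicts (E) and completes the proof of Theorem 2. □

### A.5. The Corollaries

**Proof of Corollary 1.** By Theorem 1, $p$ is monotone along flow lines, which gives the two inclusions. Every neighborhood of a saddle contains both higher and lower values of $p$, which gives the last statement.

Let the rule be ascending, and let $C$ be a core with mode $m$. The set $C$ is compact, and flow lines that start in it stay in it. Apply reliability to the compact sets $C\setminus B(m,1/j)$, $j=1,2,\dots$. It follows that almost every flow line in $C$ comes arbitrarily close to $m$. By monotonicity, $p$ tends to $p(m)$ along such a line. Since $m$ is the unique maximizer of $p$ on $C$, the line tends to $m$. □

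**Proof of Corollary 2.** The density $p$ is bounded away from zero on $K$. Hence $\|\log\hat p_n-\log p\|_{k+1,K}<\varepsilon$ with probability tending to one, and Theorem 2 applies. □
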